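\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\PP}{\mathrm{PP}}
\newcommand{\BP}{\mathrm{BP}}
\newcommand{\Sel}{\mathcal{S}}

\title{The Number of Sticks Needed to Construct the Beta Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The construction of the beta process studied by \citet{PJ} takes one break from each of infinitely many independent Dirichlet process sticks. We ask how many sticks are needed when any set of breaks may be kept. The concentration $\alpha$ is constant and the base measure has finite mass $\gamma$. If the choice of breaks is independent of their lengths, the existing construction is the only one. If it may depend on the lengths, finitely many sticks give an exact beta process. For fixed $\alpha$ and $\gamma\to\infty$, the least expected number of sticks exceeds $\gamma$ by order $\gamma^{1-\alpha}(\log\gamma)^{\alpha}$ when $\alpha<1/2$, and by order $\sqrt\gamma$ when $\alpha>1/2$. At $\alpha=1/2$ our bounds differ by a factor of $\log\gamma$. Finally, for fixed $\alpha$ and $\gamma$, the smallest total variation error attainable by keeping breaks from $n$ sticks is $\exp\{-\Theta(n\log n)\}$.
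\end{abstract}

\section{Introduction}

A stick-breaking construction builds a discrete random measure from pieces of the unit interval. In the construction of the Dirichlet process by \citet{Seth}, one stick is cut into the breaks
\begin{equation}\label{eq.stick}
P_i=V_i\prod_{l<i}(1-V_l),\qquad V_i\stackrel{iid}{\sim}\mathrm{Beta}(1,\alpha),
\end{equation}
and every break becomes the weight of an atom.

The beta process \citep{Hjort,TJ} can be built from the same material. This was shown by \citet{P10}, and \citet{PJ} give two proofs and a truncation analysis; see also \citet{BJP}. For each $i$, their construction starts a $\mathrm{Pois}(\gamma)$ number of new sticks and retains the $i$th break of each. It discards an infinite total length in order to keep a length with mean $\gamma$. Since a stick has length one, any rule for keeping breaks needs at least $\gamma$ sticks on average. We ask how close to $\gamma$ one can come.

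Later work on series representations and finite approximations counts atoms rather than sticks \citep{CHHB,LMC,Nguyen,Zhang}. For $\alpha=1$, \citet{TGG} use a single stick, but their weights are its nested remaining lengths and not its breaks. \citet{ABT} compare one stick with a scale-invariant Poisson process. We know of no earlier construction of the beta process from the breaks of finitely many sticks, and of no lower bound beyond $\gamma$.

We show that infinitely many sticks are unavoidable for rules that ignore the lengths of the breaks, and that finitely many suffice otherwise. For fixed $\alpha\neq1/2$ and large $\gamma$, the least expected number is $\gamma+W(\gamma)$, where
\[
W(\gamma)\asymp\begin{cases}\gamma^{1-\alpha}(\log\gamma)^{\alpha},&\alpha<1/2,\\ \sqrt\gamma,&\alpha>1/2.\end{cases}
\]
The transition comes from pairs of breaks that nearly exhaust a stick. Their density behaves like $(1-x-y)^{\alpha-1}$, which is square integrable only when $\alpha>1/2$. Our constructions use the soft local times of \citet{PT}. The bounds count sticks, each of which has infinitely many breaks, so they are not bounds on running time.

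Section \ref{sec.BP} defines the problem and gives two lemmas on Poisson processes. Section \ref{sec.unique} proves uniqueness of the existing construction, and Section \ref{sec.finite} gives the finite one. We bound the optimal number of sticks in Section \ref{sec.opt} and consider truncation in Section \ref{sec.trunc}.

\section{Beta processes and sticks}\label{sec.BP}

Fix a constant $\alpha>0$ and a diffuse measure $\mu$ on $\Theta$ with mass $\gamma\in(0,\infty)$. The letters $c$ and $C$ denote positive constants that depend only on $\alpha$ and may change between occurrences. We write $\PP(d)$ for the Poisson process with intensity function $d$, on $(0,1)$ unless stated otherwise.

\begin{definition}[Beta process]
Let $\lambda(x)=\alpha x^{-1}(1-x)^{\alpha-1}$ and $\Pi\sim\PP(\gamma\lambda)$. Give each $x\in\Pi$ an independent location $\theta_x\sim\mu/\gamma$. Then $H=\sum_{x\in\Pi}x\delta_{\theta_x}$ has law $\BP(\alpha,\mu)$.
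\end{definition}

A \emph{stick} is a sequence as in (\ref{eq.stick}). Let $r_i=\prod_{l<i}(1-V_l)$ be the length left before break $i$. The points $(r_i)_{i\ge2}$ form a $\PP(\alpha/x)$. Given the earlier breaks, $P_i$ has density
\[
a_i(x)=\frac{\alpha}{x}\,\varphi(x/r_i),\qquad \varphi(y)=y(1-y)^{\alpha-1}\I(y<1).
\]
\citet[Section 4.2]{PJ} show that the marginal densities $f_i=\E a_i$ satisfy
\begin{equation}\label{eq.fi}
f_i(x)=\frac{\alpha^i}{(i-2)!}\int_x^1\frac{(\log 1/v)^{i-2}(v-x)^{\alpha-1}}{v}\,dv\quad(i\ge2),\qquad \sum_{i\ge1}f_i=\lambda .
\end{equation}

\begin{definition}[Selection]
Let $(P_{ji})_{i\ge1}$, $j\ge1$, be independent sticks. A selection is a random set $\Sel$ of pairs $(j,i)$, jointly distributed with the sticks in any way. It defines
\[
H_\Sel=\sum_{(j,i)\in\Sel}P_{ji}\delta_{\theta_{ji}},\qquad T=\sup\{j:(j,i)\in\Sel\text{ for some }i\},
\]
where the $\theta_{ji}$ are i.i.d.\ $\mu/\gamma$ and independent of everything else. The selection is exact if $H_\Sel\sim\BP(\alpha,\mu)$, that is, if the selected breaks form a $\PP(\gamma\lambda)$. It is online if the choice from stick $j$ uses only sticks $1,\dots,j$ and independent randomness. We set
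\[
W(\gamma)=\inf\{\E T-\gamma:\ \Sel\text{ is exact}\}.
\]
\end{definition}

Let $U_n$ be the set of all breaks of the first $n$ sticks. The unselected breaks in $U_T$ have total length $T-H_\Sel(\Theta)\ge0$. For an exact selection, this wasted length has mean $\E T-\gamma$.

We will often reveal a point set from the largest point downward. It has \emph{hazard} $b$ if, given the points down to $z$, the probability of no further point in $(x,z)$ is $\exp\{-\int_x^z b\}$, with $b$ computed from the points already seen. Let $S$ be the sum of a $\PP(\alpha/x)$, so that $\E S=\alpha$, and let $F$ be its distribution function. The first assertion below is a form of the conditioning relation of \citet{ABT}.

\begin{lemma}[Hiding one break]\label{lem.hide}
Given $P_1,\dots,P_{i-1}$, with $r=r_i$, the set $\{P_l:l>i\}$ is a $\PP(\alpha/x)$ on $(0,r)$ conditioned to have sum at most $r$. Its hazard is
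\[
b(x)=\frac{\alpha}{x}\,\frac{F(u(x)/x-1)}{F(u(x)/x)}\,\I(x<r),\qquad u(x)=r-\sum_{l>i}P_l\,\I(P_l>x).
\]
With $Q=r-\sum_{l>i}P_l=P_i$, we have
\begin{equation}\label{eq.b}
\frac{\alpha}{x}\Big(1-\frac{(1+\alpha)x}{Q}\Big)_+\le b(x)\le\frac{\alpha}{x}.
\end{equation}
\end{lemma}

\begin{proof}
A $\PP(\alpha e^{-x}/x)$ on $(0,\infty)$ is the set of breaks of a stick multiplied by an independent $\mathrm{Gamma}(\alpha,1)$ variable \citep[Ch.~9]{Kingman}. Relative to this law, a $\PP(\alpha/x)$ conditioned on $S\le1$ has density proportional to $e^{S}\I(S\le1)$. It is therefore a stick multiplied by an independent variable with density $\alpha s^{\alpha-1}$ on $(0,1)$. This is the density of $1-V_i$, and scaling by $r$ gives the first assertion.

Suppose the points down to $z$ have sum $r-u$. By scale invariance, the probability of no point in $(x,z)$ is $(x/z)^\alpha F(u/x)/F(u/z)$. The next point has density $(\alpha/x)(x/z)^\alpha F(u/x-1)/F(u/z)$. Dividing gives $b$. Finally $u(x)\ge Q$, so (\ref{eq.b}) follows from Markov's inequality for $S+1$.
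\end{proof}

We next describe a way to keep some of a sequence of offered points. A procedure carries a \emph{deficit} function $d$, which starts at some $d_0$ bounded by a multiple of $\lambda$ and vanishes outside $(0,1)$. It takes steps adapted to a filtration, which we call the past. There are two kinds of step.
\begin{itemize}
\item A \emph{draw} offers a point $X$ with conditional density $a$ given the past. Take an independent $E\sim\mathrm{Exp}(1)$ and keep $X$ if $Ea(X)<d(X)$. The \emph{cover} of the step is the function $Ea$.
\item A \emph{scan} offers a point set in an interval, with conditional hazard $b$ bounded by a multiple of $1/x$. Keep each point $x$ independently with probability $\min\{1,d(x)/b(x)\}$. The cover is $b$.
\end{itemize}
After a step with cover $A$, the deficit becomes $(d-A)_+$. Draws are the soft local time coupling of \citet{PT}, and scans are thinning by a conditional intensity \citep{Ogata}. We give a proof that handles both.

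\begin{lemma}[Filling a deficit]\label{lem.fill}
Let $d_\infty$ be the final deficit. Add to the kept points a set that is a $\PP(d_\infty)$ conditionally on the whole procedure. The result is a $\PP(d_0)$.
\end{lemma}

\begin{proof}
Let $f\ge0$ vanish near zero and put $g=1-e^{-f}$. The quantity
\[
M=\exp\Big\{-\sum_{x\text{ kept}}f(x)+\int g\,(d_0-d)\Big\}
\]
is bounded by $\exp\int gd_0$. We check that each step multiplies it by a factor with conditional mean one.

For a draw, put $\rho(s)=\int ga\,\I(sa<d)$. Then $\int g\,(sa\wedge d)=\int_0^s\rho$, and $\int_0^\infty\rho<\infty$. Conditioning on $E=s$ gives the mean
\[
\int_0^\infty(1-\rho(s))\,e^{-\int_0^s(1-\rho)}ds=1 .
\]
In a scan, only the finitely many points above some $z_0>0$ matter. Put $\tilde b=b-g\,(b\wedge d)$. The part of the scan from $z$ down to the next point, or to $z_0$ if there is none, contributes a factor with mean
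\[
\int_{z_0}^z\tilde b(x)e^{-\int_x^z\tilde b}\,dx+e^{-\int_{z_0}^z\tilde b}=1 .
\]
By bounded convergence the final value of $M$ has mean one. The added set has conditional Laplace functional $\exp\{-\int gd_\infty\}$, so the union has Laplace functional $\exp\{-\int gd_0\}$.
\end{proof}

\section{Uniqueness of the one-break construction}\label{sec.unique}

In \citet{PJ} the selection is independent of the sticks. Within this class their construction cannot be changed, apart from reordering or skipping sticks.

\begin{theorem}[Selections that ignore the lengths]\label{thm.unique}
Let $\Sel$ be exact and independent of the sticks. Then almost surely no stick contributes two breaks, and the counts $C_i=\#\{j:(j,i)\in\Sel\}$ are i.i.d.\ $\mathrm{Pois}(\gamma)$. In particular $T=\infty$ almost surely.
\end{theorem}

\begin{proof}
Substitute $x=1-z$ and $v=1-zs$ in (\ref{eq.fi}). This gives $f_i(1-z)=z^{\alpha-1}g_i(z)$, where $g_1=\alpha$ and
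\[
g_i(z)=\frac{\alpha^i z}{(i-2)!}\int_0^1\frac{\{-\log(1-zs)\}^{i-2}}{1-zs}(1-s)^{\alpha-1}ds,\qquad i\ge2 .
\]
Each $g_i$ is a power series with nonnegative coefficients whose lowest term has degree $i-1$. Also $\sum_ig_i(z)=\alpha/(1-z)$.

Let $M(i_1,\dots,i_m)$ be the expected number of ordered $m$-tuples of selected breaks that come from distinct sticks and have indices $i_1,\dots,i_m$. By independence, the second factorial moment density of the selected breaks satisfies
\[
\gamma^2\lambda(x)\lambda(y)=\sum_{i,l}M(i,l)f_i(x)f_l(y)+h(x,y)\quad\text{a.e.}
\]
Here $h\ge0$ counts pairs from a common stick, so it vanishes when $x+y>1$. The power series $\sum M(i,l)g_i(z)g_l(z')$ has nonnegative coefficients and is finite almost everywhere on $(0,1)^2$. It is therefore analytic there. It agrees with $\gamma^2\alpha^2/\{(1-z)(1-z')\}$ when $z+z'<1$, and hence everywhere. Thus $h=0$ almost everywhere, which is the first claim.

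The $m$th factorial moment density now gives
\[
\sum_{i_1,\dots,i_m}M(i_1,\dots,i_m)\prod_l g_{i_l}(z_l)=\gamma^m\sum_{i_1,\dots,i_m}\prod_l g_{i_l}(z_l).
\]
Comparing coefficients of $\prod_l z_l^{i_l-1}$, by induction on $\sum_li_l$, gives $M(i_1,\dots,i_m)=\gamma^m$. So the $C_i$ have the joint factorial moments of independent $\mathrm{Pois}(\gamma)$ variables, and these determine the law.
\end{proof}

\section{A construction with finitely many sticks}\label{sec.finite}

The following construction discards one break of each stick unseen and offers all the others.

\begin{definition}[The finite construction]\label{def.con}
Fix an integer $L\ge1$, a number $D>0$ and a starting deficit $d_0\le D\lambda$. For each stick in turn, choose an independent $I$ uniformly from $\{2,\dots,L+1\}$. Offer $P_1,\dots,P_{I-1}$ as draws, discard $P_I$, and scan $\{P_l:l>I\}$ with the hazard of Lemma \ref{lem.hide}.
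\end{definition}

By (\ref{eq.b}), the total cover from one stick is at least $\lambda Z$, where
\begin{equation}\label{eq.Z}
Z(x)=(1-x)^{1-\alpha}\Big\{\sum_{i<I}E_i\,\varphi(x/r_i)+\Big(1-\frac{(1+\alpha)x}{P_I}\Big)_+\Big\}.
\end{equation}
Successive sticks give i.i.d.\ copies $Z_j$. We stop after stick $\tau$, the first $n$ for which $\sum_{j\le n}Z_j\ge D$ on all of $(0,1)$.

\begin{theorem}[Finitely many sticks suffice]\label{thm.finite}
The time $\tau$ is almost surely finite, and the kept breaks form a $\PP(d_0)$. In particular, $d_0=\gamma\lambda$ and $D=\gamma$ give an exact online selection with $T\le\tau$. If $L=1$, then
\[
\Pb(\tau>n)\le(CD/n)^{cn}\quad(n\ge1),\qquad \E\tau^2\le C(1+D)^2 .
\]
\end{theorem}

\begin{proof}
The term $i=1$ contributes $E_1x$ to $Z(x)$. The last term contributes at least $1/4$ when $x\le P_I/(2+2\alpha)$. Hence
\[
\inf_xZ(x)\ge\zeta:=\min\{1/4,\ E_1P_I/(2+2\alpha)\}>0 .
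\]
So $\tau$ is finite, the final deficit is zero, and Lemma \ref{lem.fill} applies.

Let $L=1$ and $\kappa=(\alpha\wedge1)/2$. Then $\E\zeta^{-\kappa}\le C$, so $\E e^{-s\zeta}\le Cs^{-\kappa}$ and $\Pb(\tau>n)\le e^{sD}(Cs^{-\kappa})^n$. Taking $s=n/D$ gives the tail bound, which implies the moment bound.
\end{proof}

\section{The optimal number of sticks}\label{sec.opt}

\begin{theorem}[Least expected number of sticks]\label{thm.main}
Fix $\alpha>0$. For all sufficiently large $\gamma$,
\[
\begin{array}{rcccll}
c\,\gamma^{1-\alpha}(\log\gamma)^\alpha&\le&W(\gamma)&\le&C\,\gamma^{1-\alpha}(\log\gamma)^\alpha&\text{if }\alpha<1/2,\\[2pt]
c\sqrt\gamma&\le&W(\gamma)&\le&C\sqrt\gamma\,\log\gamma&\text{if }\alpha=1/2,\\[2pt]
c\sqrt\gamma&\le&W(\gamma)&\le&C\sqrt\gamma&\text{if }\alpha>1/2 .
\end{array}
\]
The online selection of Definition \ref{def.con} with $L=\lceil\gamma\rceil$ attains the first two upper bounds. For $\alpha>1/2$ it has $\E T\le\gamma+C\sqrt{\gamma\log\gamma}$.
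\end{theorem}

The lower bounds hold even for selections that inspect all the sticks before choosing. The selection that gives the third upper bound is of this kind, and the last step in obtaining it is an existence argument.

\subsection{Proof of the lower bounds via pairs of breaks}

Let $\Pi$ be the set of breaks kept by an exact selection with $\E T<\infty$, and write $H=H_\Sel$. The mass $H(\Theta)$ has mean $\gamma$ and variance $\gamma/(1+\alpha)$.

\emph{Case $\alpha\ge1/2$:} Suppose that $\E T-\gamma=o(\sqrt\gamma)$ along a sequence $\gamma\to\infty$. The wasted length is then $o_P(\sqrt\gamma)$, so $T/\gamma\to1$ in probability. Let $f=\I_{(1/4,1/2)}-t\,\I_{(3/4,1)}$, with $t$ chosen so that $\int f\lambda=0$.

A break in $(3/4,1)$ excludes any other break of that stick from the support of $f$. Hence $\sum_if(P_i)$ has mean zero and variance
\[
\sigma^2=\int f^2\lambda+\E N(N-1)>\int f^2\lambda,
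\]
where $N$ counts the breaks in $(1/4,1/2)$. By Anscombe's theorem, which does not require $T$ to be a stopping time, $\gamma^{-1/2}\sum_{x\in U_T}f(x)$ converges in law to $\mathcal N(0,\sigma^2)$. The corresponding sum over $\Pi$ converges to $\mathcal N(0,\int f^2\lambda)$. But $|f(x)|\le Cx$, so the two normalized sums differ by $o_P(1)$. This is a contradiction.

\emph{Case $\alpha<1/2$:} Let $h=\kappa_0(\log\gamma)/\gamma$, with $\kappa_0>0$ to be chosen. Take $m=\lfloor1/(15h)\rfloor$ disjoint intervals $J_l\subset(1/3,2/5)$ of length $h$. Put $B_l=J_l\cup(1-J_l)$ and $\lambda_l=\int_{B_l}\lambda\le C_1h$.

The density of $(P_1,P_2)$ is at least $\alpha^2(1-x-y)^{\alpha-1}$ on $x+y<1$. Integrating gives
\[
\Pb(P_1\in J_l,\ P_2\in1-J_l)\ge c_1h^{1+\alpha},\qquad c_1=\alpha/(1+\alpha).
\]
A stick has $\lambda_l$ breaks in $B_l$ on average, so it meets $B_l$ with probability $q_l\le\lambda_l-c_1h^{1+\alpha}$. Let $n=\lfloor\gamma+\varepsilon\gamma h^\alpha\rfloor$ with $\varepsilon=c_1/(2C_1)$. For large $\gamma$,
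\[
(1-q_l)^n\ge e^{-nq_l-nq_l^2}\ge e^{-\gamma\lambda_l}\,(1+c\gamma h^{1+\alpha}).
\]

Let $G(\omega)$ be the number of sets $B_l$ that contain no point of $\omega$. Summing over $l$,
\[
\E G(U_n)-\E G(\Pi)\ge c\,m\,\gamma^{1-C_1\kappa_0}h^{1+\alpha}\ge c\,\gamma^{1-\alpha-C_1\kappa_0}.
\]
Choose $\kappa_0$ so that the last exponent exceeds $1/2$. Since $G(\Pi)$ is a sum of $m\le\gamma$ independent indicators, its variance is at most $\gamma$. A stick has at most two breaks above $1/3$, so the Efron--Stein inequality gives $\mathrm{Var}\,G(U_n)\le C\gamma$. By Chebyshev's inequality, $G(U_n)>G(\Pi)$ with probability tending to one, uniformly over all joint laws.

On this event $\Pi\not\subset U_n$, so $T>n$. Since $n-\gamma\gg\sqrt\gamma$, we get $T-H(\Theta)\ge(n-\gamma)/2$ with probability tending to one. The wasted length is nonnegative, so $W(\gamma)\ge c\gamma h^\alpha$. This is the stated bound. \hfill$\square$

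\subsection{Proof of the online upper bounds via covers}\label{sec.online}

Take $L=\lceil\gamma\rceil$, $D=\gamma$ and an integer $n$ with $L\le n\le3\gamma$. We bound the probability that $\sum_{j\le n}Z_j$ falls below $\gamma$ somewhere.

\emph{The mean:} Given $r_i$, the sum $\sum_{l\ge i}a_l(x)$ has mean $(\alpha/x)(1-y_i)^{\alpha-1}\I(y_i<1)$, where $y_i=x/r_i$. This follows by scaling (\ref{eq.fi}). Therefore
\[
\lambda(x)\{1-\E Z(x)\}=\frac{\alpha}{Lx}\sum_{i=2}^{L+1}\E\Big[(1-y_i)^{\alpha-1}-\Big(1-\frac{(1+\alpha)y_i}{V_i}\Big)_+;\ y_i<1\Big].
\]
Given $y_i=y$, the difference in brackets has mean at most $C\sqrt y\,(1-y)^{\alpha-1}$. This is immediate for $y\ge1/2$, and follows from $\E V_i^{-1/2}<\infty$ for $y<1/2$. The points $y_i<1$ with $i\ge2$ form a $\PP(\alpha/y)$ on $(x,1)$, so the sum is at most $C(1-x)^\alpha$. Hence $\E Z(x)\ge1-C/n$ for every $x$.

\emph{Discretization:} Write $Z_J=\inf_JZ$. We cover $(0,1)$ by at most $n^C$ intervals $J$, each with
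\begin{equation}\label{eq.cell}
\E Z_J\ge1-C/n .
\end{equation}
The interval $(1-1/n,1)$ satisfies (\ref{eq.cell}) because $Z(x)\ge E_1x$. So does $(0,x_*)$ with $x_*=e^{-Cn}$, by the last term of (\ref{eq.Z}) and the bound $\E P_I^{-\kappa}\le C^{L+1}$ for $\kappa=(\alpha\wedge1)/2$.

Divide the rest into intervals $[x_0,x_1]$ on which $\log\{x/(1-x)\}$ varies by at most $\eta=n^{-1/(\alpha\wedge1)}$. If $\alpha\ge1$, then $Z_J\ge e^{-C\eta}Z(x_1)$, term by term. If $\alpha<1$, we compare with $Z(x_0)$. The prefactor in (\ref{eq.Z}) changes by a factor $1+O(\eta)$, and the last term changes by $O(\eta)$. Since $\varphi$ increases on $(0,1)$, the terms with $r_i>x_1$ are smallest at $x_0$. Those with $r_i\in(x_0,x_1]$ contribute at most $\alpha\int_{e^{-\eta}}^1(1-y)^{\alpha-1}dy\le\eta^\alpha$ to $\E Z(x_0)$. This proves (\ref{eq.cell}).

\emph{Lower deviations:} For $x<y<1$ we have $(1-x)^{1-\alpha}\varphi(y)\le y(1-y)^{-(1-\alpha)_+}$. Thus both $Z(x)$ and $\sum_{i\ge1}E_ia_i(x)/\lambda(x)$ are stochastically dominated by
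\begin{equation}\label{eq.Y}
Y=C+E_1+\sum_{y\in\PP(\alpha/y)}E_y\,y(1-y)^{-(1-\alpha)_+},
\end{equation}
with independent exponential marks. The variable $Y$ is infinitely divisible with finite mean. Its L\'evy measure $\nu$ has $\nu(t,\infty)=O(t^{-1/(1-\alpha)})$ as $t\to\infty$ if $\alpha<1$, and an exponential tail if $\alpha\ge1$.

The function $\psi(t)=e^{-t}-1+t$ is increasing on $[0,\infty)$ and is at most $t\wedge t^2$. For $0<s\le1$,
\[
\E\psi(sZ_J)\le\E\psi(sY)=\psi(-\log\E e^{-sY})+\int\psi(st)\,\nu(dt)\le C\omega(s).
\]
Here $\omega$ and a scale $\Delta$ are given by
\[
\begin{array}{c|ccc}
&\alpha<1/2&\alpha=1/2&\alpha>1/2\\ \hline
\omega(s)&s^{1/(1-\alpha)}&s^2\log(e/s)&s^2\\
\Delta&\gamma^{1-\alpha}(\log\gamma)^\alpha&\sqrt\gamma\log\gamma&\sqrt{\gamma\log\gamma}
\end{array}
\]
Since $\E e^{-sZ_J}=1-s\E Z_J+\E\psi(sZ_J)$, Chernoff's bound gives
\[
\Pb\Big(\sum_{j\le n}\inf_JZ_j<\gamma\Big)\le\exp\{-s(n-\gamma-C)+Cn\omega(s)\}.
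\]
Take $s=(\log\gamma)/\Delta$, so that $n\omega(s)\le C\log\gamma$, and take $n=\lceil\gamma+K\Delta\rceil$. For a large constant $K$, a union bound over $J$ gives $\Pb(\tau>n)\le1/\gamma$. Successive groups of $n$ sticks are independent, so $\Pb(\tau>ln)\le\gamma^{-l}$ for every $l$. Hence $\E T\le n/(1-1/\gamma)\le\gamma+C\Delta$. \hfill$\square$

\subsection{Proof of the upper bound for $\alpha>1/2$ via reuse of the hidden break}

For $\alpha>1/2$ the logarithm above arises because the discarded breaks are spread over about $\gamma$ scales. We now hide a large break instead, and offer it later. Within its own stick this break is determined by the others. It has a nearly unchanged density, however, if we conceal which stick some of the other breaks came from.

Let $\alpha>1/2$ and let $\gamma$ be large. Put $n=\lceil\gamma\rceil$, $k=64$ and $\delta=\gamma^{-8}$.

\emph{Splitting a stick:} We use the splitting device of \citet{Num}. Group the breaks into blocks of $k+1$. For a block that starts with remaining length $r$, let $w$ be the largest power of two with $(k+2)w\le r$. Thus $66w\le r<132w$.

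Under the \emph{product law} for the block, its first $k$ breaks $y_1,\dots,y_k$ are i.i.d.\ with the uniform density $a^w$ on $(w/2,w)$. The length left after the block is $w-Q$, where $Q/w\sim\mathrm{Beta}(1,\alpha)$ independently. The last break of the block is therefore
\[
X=r-(y_1+\dots+y_k)-(w-Q).
\]
Write $\rho$ for the length left after the block. The product law has density $g^\circ=(2/w)^k\alpha w^{-\alpha}\rho^{\alpha-1}$ on its support. The true law has density $g\ge\alpha^{k+1}r^{-\alpha-k}\rho^{\alpha-1}$. Hence $g\ge2\beta g^\circ$ for a constant $\beta\in(0,1/2]$.

Before each block, toss a coin with success probability $\beta$. On failure, draw the block from $(g-\beta g^\circ)/(1-\beta)$. At the first success, draw it from $g^\circ$ and then break the remainder in the usual way. The result is an ordinary stick. We call the failed blocks its \emph{head}, the successful block's $w$ its \emph{class}, and the later breaks its \emph{tail}. From now on $r,w,y_i,Q,X$ refer to the successful block.

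By Lemma \ref{lem.hide}, given the head, the tail is a $\PP(\alpha/x)$ on $(0,w)$ conditioned to have sum at most $w$. It is independent of the $y_i$, and its hazard $b$ satisfies (\ref{eq.b}). Given the coins and breaks so far, a head break $P_i$ has density
\begin{equation}\label{eq.aprime}
a_i'=\frac{a_i-t_ia_i^\circ}{1-t_i}\le2a_i .
\end{equation}
Here $a_i^\circ$ is its conditional density under the product law. The number $t_i\in[0,1/2]$ is $\beta$ times the ratio of the product density to the true density of the earlier breaks in the block.

For every $l$ we have $\Pb(w\le s)\le(1-\beta)^l+C^ls^{\alpha/2}$, by Markov's inequality for $r_{l(k+1)+1}^{-\alpha/2}$. Taking $l$ to be a small multiple of $\log(1/s)$ gives
\begin{equation}\label{eq.class}
\Pb(w\le s)\le Cs^c,\qquad\text{and hence}\qquad\Pb(Q\le s)\le Cs^c .
\end{equation}

Let $\bar p$ be the conditional density of $X$ given the head and tail. It is bounded by $C/w$ and has Lipschitz constant at most $C/w^2$. Its support lies in $(w,0.8r)$, where $\lambda\ge c/w$. So $\bar p\le C\lambda$, and likewise $a^w\le C\lambda$ and $b\le C\lambda$. With independent exponential variables, define the \emph{ideal cover}
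\[
A^*=\sum_{i\in\text{head}}E_ia_i'+b+(E_1'+\dots+E_k')\,a^w+E''\bar p .
\]
The means of its four terms are the intensities of the head, the tail, the $y_i$ and $X$. Thus $\E A^*=\lambda$ almost everywhere. We prove the following in Appendix A1.

\begin{lemma}[Uniformity of the ideal cover]\label{lem.chain}
For $\alpha>1/2$ and i.i.d.\ copies $A_j^*$, there is a random $D_0\ge0$ with $\E D_0\le C\sqrt n$ such that $\sum_{j\le n}A_j^*\ge(n-D_0)\lambda$ almost everywhere.
\end{lemma}

\emph{The procedure:} Call the tail points below $\delta w$ \emph{dust}, and the others the \emph{coarse tail}. Let $R$ be $r$ minus the sum of the coarse tail. Given the head and coarse tail, the dust is a $\PP(\alpha/x)$ on $(0,\delta w)$ conditioned to have sum at most $u(\delta w)$. Replace it by an unconditioned copy $\mathcal D$, independent of the $y_i$ given the head and coarse tail, and replace $X$ by
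\[
\tilde X=R-(y_1+\dots+y_k)-\sum_{x\in\mathcal D}x .
\]
Since $u(\delta w)\ge Q$, we can couple $\mathcal D$ to equal the true dust except with probability at most $\E\min\{1,\alpha\delta w/Q\}\le C\sqrt\delta$. So none of the first $n$ sticks is altered, except with probability at most $C\gamma^{-3}$.

Let $N_w$ be the number of these sticks in class $w$. Starting from $d_0=\gamma\lambda$, take the following steps.
\begin{enumerate}
\item For each of the $n$ sticks, offer the head as draws and scan the coarse tail.
\item For each class $w$ and each $i\le k$, offer the $N_w$ values of $y_i$ as draws, in an independent uniformly random order. Then scan the union of the sets $\mathcal D$ in the class, which has hazard $N_w\alpha/x$ on $(0,\delta w)$. The past does not record which stick any of these points came from.
\item Go through the sticks of each class in order, as long as the number $m$ remaining is at least $\gamma^{1/4}$. Offer the current stick's $\tilde X$ as a draw. Then reveal its $y_i$ and its $\mathcal D$.
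\end{enumerate}
In step 3, given the past, each $y_i$ is a uniform pick from the $m$ unassigned values in the $i$th list. The set $\mathcal D$ takes each unassigned dust point with probability $1/m$. All these choices are independent.

The next proof uses a Fourier second moment for random subset sums, an idea that goes back to \citet{MT}.

\begin{lemma}[Density of the hidden break]\label{lem.reuse}
In step 3, $\tilde X$ almost surely has a conditional density $p$ given the past. There are a random number $\varepsilon\ge0$ and a random function $e\ge0$ such that $p\ge\bar p-\varepsilon\lambda-e$ on $(0,1)$. Given all heads and coarse tails,
\[
\E\varepsilon\le C/\sqrt m,\qquad \E\int e\le C\gamma^{-4}.
\]
\end{lemma}

\begin{proof}
Condition on the heads and coarse tails, and rescale so that $w=1$. Let $\chi$ be the characteristic function of the uniform law on $(1/2,1)$, so that $|\chi(t)|\le\min\{1,4/|t|\}$. Given the past, $R-\tilde X$ has characteristic function $\chi_0\chi_1\cdots\chi_k$. For $i\ge1$, $\chi_i$ is the empirical characteristic function of $m$ i.i.d.\ uniform values. The remaining factor is
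\[
\chi_0(t)=\prod_x\Big(1+\frac{e^{\mathrm itx}-1}{m}\Big),
\]
with the product over a $\PP(m\alpha/x)$ on $(0,\delta)$. The $k+1$ factors are independent.

For $i\ge1$ we have $\E\chi_i=\chi$ and $\E|\chi_i|^2\le|\chi|^2+1/m$. Also $\E|\chi_0(t)-1|\le\alpha\delta|t|$, and
\[
\E|\chi_0(t)|^2=\exp\Big\{-2\alpha\Big(1-\frac1m\Big)\int_0^\delta\frac{1-\cos tx}{x}\,dx\Big\}\le C(1+\delta|t|)^{-2\alpha(1-1/m)}.
\]
For large $\gamma$ we have $2\alpha(1-1/m)\ge\alpha+1/2>1$. Thus $\E\int|\chi_0|^2\le C/\delta$, and $p$ exists in $L^2$.

By independence, $\E|\chi_1\cdots\chi_k-\chi^k|^2\le(k/m)(|\chi|^2+1/m)^{k-1}$. Using $\gamma^{1/4}\le m\le n$, we obtain
\begin{align*}
\E\int_{|t|\le m}|\chi_0\cdots\chi_k-\chi^k|\,dt&\le Cm^{-1/2}+C\delta m^2\le Cm^{-1/2},\\
\E\int_{|t|>m}|\chi_0\cdots\chi_k-\chi^k|^2\,dt&\le Cm^{-k}/\delta+Cm^{1-2k}\le C\gamma^{-8}.
\end{align*}

Let $p^\circ$ be the density of $R$ minus a sum of $k$ fresh uniform variables. By Fourier inversion, $p^\circ-p=e_1+e_2$ with $\E\|e_1\|_\infty\le Cm^{-1/2}$ and $\E\|e_2\|_2\le C\gamma^{-4}$. Outside the support of $p^\circ$ we simply have $p\ge p^\circ$. That support has bounded length, so the $L^1$ norm of $e_2$ on it has mean at most $C\gamma^{-4}$. The function $\bar p$ is $p^\circ$ translated by the sum of the true dust, so $\E\|\bar p-p^\circ\|_1\le C\delta$.

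In the original units, the support of $p^\circ$ lies in $(w,0.8r)$, where $1/w\le C\lambda$. We may therefore take $\varepsilon=C\|e_1\|_\infty$ and collect the other two errors in $e$.
\end{proof}

\emph{The remaining deficit:} In each class, assign $k$ of the exponential variables from step 2 to each stick. The dust scan covers $\alpha/x\ge b(x)$ per stick. So the total cover is at least $\sum_jA_j^*$, except that $E''\bar p$ is replaced by $E''p$ for sticks reached in step 3 and by zero for the others. The variables $E''$ are independent of the errors in Lemma \ref{lem.reuse}.

By Lemmas \ref{lem.chain} and \ref{lem.reuse}, the final deficit satisfies $d\le D\lambda+e$, where $\E\int e\le C\gamma^{-3}$ and
\[
\E D\le C\sqrt n+C\sum_w\E\big[\sqrt{N_w}+\min\{N_w,\gamma^{1/4}\}\big]\le C\sqrt\gamma .
\]
For the last inequality, $w$ runs over powers of two, $\E N_w\le Cnw^c$ by (\ref{eq.class}), and $\min\{N_w,\gamma^{1/4}\}\le N_w^{1/4}\gamma^{3/16}$.

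Now reveal everything about the first $n$ sticks. Fill the deficit $d\wedge D\lambda$ from sticks $n+1,n+2,\dots$, using Theorem \ref{thm.finite} with $L=1$. This takes at most $C\sqrt\gamma$ sticks on average. Fill what is left with artificial Poisson points, of which there are at most $C\gamma^{-3}$ on average. By Lemma \ref{lem.fill} we obtain $\Pi'\sim\PP(\gamma\lambda)$ and a random integer $T'$ with
\begin{equation}\label{eq.approx}
\Pb(\Pi'\not\subset U_{T'})\le C\gamma^{-3}
\end{equation}
and $\E T'\le\gamma+C\sqrt\gamma$. The following lemma, proved in Appendix A2, removes the exceptional event and completes the proof of Theorem \ref{thm.main}.

\begin{lemma}[From approximate to exact]\label{lem.exact}
Let $\gamma\ge1$. If $\Pi'\sim\PP(\gamma\lambda)$ and $T'$ are coupled with the sticks so that (\ref{eq.approx}) holds, then some exact selection has $\E T\le\E T'+C$.
\end{lemma}

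\section{Truncation after a fixed number of sticks}\label{sec.trunc}

\citet{PJ} truncate their construction after $R$ groups, which uses $\gamma R$ sticks on average. For $M$ Bernoulli process observations, they bound the error in the marginal law of the data by $1-\exp\{-\gamma M(\alpha/(1+\alpha))^R\}$. If we instead allow any selection from $n$ sticks, we can approximate the law of the process itself.

\begin{corollary}[Best approximation from $n$ sticks]
Let $\epsilon_n$ be the infimum of the total variation distance between $\BP(\alpha,\mu)$ and the law of $H_\Sel$, over all selections with $T\le n$. Then
\[
\Pb\Big\{\mathrm{Pois}\Big(\gamma\int_{1/2}^1\lambda\Big)>n\Big\}\le\epsilon_n\le(C\gamma/n)^{cn}.
\]
In particular, $\log(1/\epsilon_n)\asymp n\log n$ as $n\to\infty$ with $\alpha$ and $\gamma$ fixed.
\end{corollary}

\begin{proof}
A stick has at most one break above $1/2$, which gives the lower bound. For the upper bound, stop the construction of Theorem \ref{thm.finite} with $L=1$ after $n$ sticks. It agrees with the exact process unless $\tau>n$.
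\end{proof}

The upper bound passes to the marginal law of the data, for every likelihood and every number of observations. Unlike a truncation by groups, this approximation has infinitely many atoms.

\section{Conclusion}

For constant concentration, using a new stick for every atom is forced when the breaks are chosen without regard to their lengths. Once lengths may be used, $\gamma+o(\gamma)$ sticks suffice on average, and we have found the order of the least excess for every $\alpha\ne1/2$. Two gaps remain. At $\alpha=1/2$ our bounds differ by a factor of $\log\gamma$. For $\alpha>1/2$ we do not know whether an online selection can attain the order $\sqrt\gamma$.

\section*{Appendix}

\subsection*{A1. Proof of Lemma \ref{lem.chain}}

Let $Z^*=A^*/\lambda$ and $Z_J^*=\inf_JZ^*$. Since $\alpha>1/2$, the variable $Y$ in (\ref{eq.Y}) has a finite moment of some order $q>2$. By (\ref{eq.aprime}) and the bounds on $b$, $a^w$ and $\bar p$, we have $\sup_x\E Z^*(x)^q\le C$. We first show that every open dyadic interval $J\subset(0,1)$ of length $\ell$ satisfies
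\begin{equation}\label{eq.holder}
1-C\ell^c\le\E Z_J^*\le1 .
\end{equation}
The upper bound holds because $\E Z^*=1$ almost everywhere. For the lower bound we may assume that $\ell$ is small. Put $s=\ell^{c_0}$ with $c_0<1/2$ a small constant.

If $J\subset(0,2s)$, then (\ref{eq.b}) gives $Z_J^*\ge(1-2s)(1-2(1+\alpha)s/Q)_+$, and (\ref{eq.class}) applies. If $J\subset(1-2s,1)$, then $Z^*(x)\ge E_1x/(1-\beta)$ on $J$ whenever the first coin fails. So $\E Z_J^*\ge1-2s$.

Otherwise $J\subset(s,1-s)$. Let $B$ be the event that one of the following lies within $\sqrt\ell$ of $J$: a break; a length $r_i$ with $i\ge2$; or a number $r_i-w'$ with $i\ge2$ and $w'$ a power of two in $(s/132,1)$. The breaks have intensity $\lambda$ and the lengths have intensity $\alpha/x$, so $\Pb(B)\le Cs^{-C}\sqrt\ell$.

Outside $B$, we bound the oscillation of each term of $Z^*$ on $J$.
\begin{itemize}
\item For a block with scale $w'$, the density $a_i^\circ$ is either $a^{w'}$ or $\alpha(w')^{-\alpha}(r_i-x)^{\alpha-1}\I(r_i-w'<x<r_i)$. The interval $J$ contains no power of two. So each $a_i'/\lambda$ is smooth on $J$, with derivative at most $Cs^{-C}\ell^{-3/4}$ in absolute value because $\alpha>1/2$. Only indices with $r_i>s$ contribute, and their expected number is $1+\alpha\log(1/s)$.
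\item The functions $a^w/\lambda$ and $\bar p/\lambda$ vanish on $J$ unless $w\ge cs$. Their Lipschitz constants on $J$ are thus at most $Cs^{-C}$.
\item The functions $u(x)$ and $\I(x<w)$ are constant on $J$. Factoring out the largest point of a $\PP(\alpha/x)$ gives $F(v)=\E\min\{1,v/(1+S)\}^\alpha$ for $v\ge0$. Hence $F(v-1)/F(v)$, which vanishes for $v\le1$, is H\"older continuous of order $1/2$. So $b/\lambda$ oscillates by at most $Cs^{-C}\sqrt\ell$.
\end{itemize}
Choose $x\in J$ with $\E Z^*(x)=1$. By the Cauchy--Schwarz inequality on $B$,
\[
1-\E Z_J^*\le\E[Z^*(x);B]+Cs^{-C}\ell^{1/4}\le Cs^{-C}\ell^{1/4}.
\]
Taking $c_0$ small enough proves (\ref{eq.holder}).

We now use chaining. Put $G_{(0,1)}=Z^*_{(0,1)}$, and otherwise put $G_J=Z_J^*-Z_{J'}^*$, where $J'$ is the dyadic parent of $J$. Then $G_J\ge0$, $\E G_J\le C\ell^c$ and $\E G_J^q\le C$. H\"older's inequality gives $\E G_J^2\le C\ell^c$, with a smaller $c$.

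Since $G_J$ is nonnegative, $\E e^{-t(G_J-\E G_J)}\le\exp\{t^2\E G_J^2/2\}$ for $t\ge0$. Write $G_{J,j}$ for the copy from stick $j$. The sub-Gaussian maximal inequality shows that
\[
M_l=\max_{|J|=2^{-l}}\Big(n\E G_J-\sum_{j\le n}G_{J,j}\Big)_+\quad\text{satisfies}\quad\E M_l\le C\sqrt{n(l+1)2^{-cl}}.
\]
So $D_0=\sum_{l\ge0}M_l$ has mean at most $C\sqrt n$. If $x$ is not a dyadic rational, then $\sum_jZ_j^*(x)\ge n\E Z_J^*-D_0$ for every dyadic $J$ containing $x$. Letting $J$ shrink and using (\ref{eq.holder}) proves the lemma. \hfill$\square$

\subsection*{A2. Proof of Lemma \ref{lem.exact}}

Regard point sets as locally finite counting measures on $(0,1)$, with the vague topology. Let $\xi=(\xi_1,\xi_2,\dots)$ be the sets of breaks of the sticks, and let $\Pi\sim\PP(\gamma\lambda)$. The cost
\[
\mathsf T(\pi,\xi)=\inf\{n\ge0:\pi\le\xi_1+\dots+\xi_n\}\in[0,\infty]
\]
is lower semicontinuous on a product of Polish spaces. Kantorovich duality \citep[Theorems 4.1 and 5.10]{Villani} states that the minimum of $\E\mathsf T(\Pi,\xi)$ over couplings is attained. It equals the supremum of $\E\Phi(\Pi)-\E\Psi(\xi)$ over bounded continuous functions with $\Phi(\pi)-\Psi(\xi)\le\mathsf T(\pi,\xi)$. Breaks are almost surely distinct, so a coupling with finite cost defines an exact selection with $T=\mathsf T$. It remains to bound the supremum.

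Fix such a pair. We may assume that $\E\Phi(\Pi)\ge\E\Psi(\xi)$ and, after adding a constant to both functions, that $\Phi(\Pi)$ has median zero. Run the construction of Theorem \ref{thm.finite} with $L=1$ repeatedly along the sticks, starting each run at the next unused stick. This gives i.i.d.\ pairs $(\Pi_i,\tau_i)$ with $\Pi_i\sim\PP(\gamma\lambda)$ and $\E\tau_i^2\le C\gamma^2$. With $\sigma_i=\tau_1+\dots+\tau_i$,
\begin{equation}\label{eq.dual}
\Psi(\xi)\ge\Phi(\Pi_i)-\sigma_i\quad\text{for every }i .
\end{equation}
Taking the larger of $\Phi(\Pi_1)$ and $\Phi(\Pi_2)$ gives
\[
\E\Psi(\xi)\ge\E\Phi(\Pi)+\tfrac12\E|\Phi(\Pi_1)-\Phi(\Pi_2)|-\E\sigma_2 .
\]
Because zero is a median, it follows that $\E|\Phi(\Pi)|\le\E|\Phi(\Pi_1)-\Phi(\Pi_2)|\le C\gamma$.

Let $N$ be the first $i$ with $\Phi(\Pi_i)\ge0$. The event $\{N\ge i\}$ is independent of $\tau_i$ and has probability at most $2^{1-i}$, so $\|\sigma_N\|_2\le C\gamma$. Put $M=\gamma^3$, and let $\bar\Phi$ be $\Phi$ clipped to $[-M,M]$. Define
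\[
B_0=\{\Pi'\not\subset U_{T'}\},\qquad B=B_0\cup\{\Phi(\Pi')<-M\}\cup\{\Phi(\Pi_1)>M\}.
\]
By (\ref{eq.approx}) and Markov's inequality, $\Pb(B)\le C\gamma^{-2}$. We claim that
\[
\Psi(\xi)\ge\bar\Phi(\Pi')+(\Phi(\Pi_1)-M)_+-T'-\sigma_N\I_B-M\I_{B_0}.
\]
Outside $B$, this follows from $\Psi(\xi)\ge\Phi(\Pi')-T'$. If $\Phi(\Pi_1)>M$, then $N=1$ and it follows from (\ref{eq.dual}). On the rest of $B$ we have $\bar\Phi(\Pi')\le M\I_{B_0}$, while (\ref{eq.dual}) gives $\Psi(\xi)\ge-\sigma_N$.

Finally $\Phi\le\bar\Phi+(\Phi-M)_+$. Taking expectations,
\[
\E\Phi(\Pi)-\E\Psi(\xi)\le\E T'+\|\sigma_N\|_2\,\Pb(B)^{1/2}+M\,\Pb(B_0)\le\E T'+C .
\]
This bounds the supremum and proves the lemma. \hfill$\square$

\end{document}
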